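# The Price of Symmetry in Decentralized Local Updates for Non-Convex Optimization with IID Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized learning uses local updates to save communication. Most of its algorithms are *symmetric*: every node runs the same rule, and the output is the average model. We determine what local updates can achieve for such methods on smooth non-convex problems when all nodes have the same data distribution. Consider a vertex-transitive network with $N$ nodes and diameter $D$, with $\tau$ stochastic gradients per node and round. Fix the smoothness, the initial gap and a positive noise level. We prove that, in sufficiently high dimension and unless $N\tau$ is exponential in $1/\epsilon$, every symmetric gradient-span method needs $\Omega\big(D/(\epsilon\log(N\tau/\epsilon))\big)$ rounds to reach squared gradient norm $\epsilon$. Up to the logarithm, this is the known cost of arbitrarily heterogeneous data. We also give a symmetric momentum-based variance-reduction method that saves a logarithmic factor. In the standard sampling model it is optimal up to constants among symmetric methods on rings, on square tori, and whenever $\tau\ge N$. On a fixed network and at optimal sample complexity, symmetric methods therefore need $\Theta(\epsilon^{-1}/\log\epsilon^{-1})$ rounds, whereas known methods that select one node's model need only $O(\epsilon^{-1/2})$.

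## 1 Introduction

In decentralized learning (DL), $N$ nodes communicate along the edges of a graph $\mathcal G$ to solve
$$\min_{x\in\mathbb R^d}F(x)=\frac1N\sum_{i=1}^N\mathbb E_{\xi\sim\mathcal D_i}f(x;\xi).\tag{1}$$
Communication is expensive, so nodes often take many local steps between exchanges. Luo et al. [1] combine local updates with gradient tracking and momentum-based variance reduction (MVR). They aim at optimal rates for both iid and non-iid data. Like the methods they compare with, their DSE-SGD and DSE-MVR treat all nodes alike and are judged by $\mathbb E\|\nabla F(\bar x)\|^2\le\epsilon$ at the average model $\bar x$.

For non-iid data, order $D/\epsilon$ rounds are necessary on paths and rings of diameter $D$ [12, 13]. Those proofs give different parts of the objective to distant nodes, so they say nothing about iid data.

With iid data, no such bound holds for all algorithms. Murata and Suzuki [9] save a factor $\sqrt\tau$ with $\tau$ local gradients per round. Their method *selects* one node's model at each synchronization, and they note that selection is essential to their analysis. This leaves a basic question about the methods used in DL:

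> With iid data, can a method that treats all nodes alike and outputs their average get a polynomial saving from local updates, or avoid paying for the diameter?

We show that it can do neither. Our contributions concern vertex-transitive networks and the symmetric methods of Definition 1. Table 1 compares the rates.

- **Lower bound (Theorem 2).** In high dimension, symmetric methods with polynomially many gradient calls need $\tilde\Omega(D/\epsilon)$ rounds on iid data. This holds with unlimited messages and memory, reuse of samples, smooth sample losses, and polynomially small noise.
- **Upper bound (Theorem 1).** A symmetric method, AVG-MVR, reduces the $D/\epsilon$ term by a factor $\log(2D\tau)$ and keeps the optimal statistical term. Corollary 1 gives the range in which this is exactly optimal.
- **Separation (Corollary 2).** On a fixed network and at optimal sample complexity, averaging needs almost quadratically more rounds than selection.

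**Table 1.** Rounds needed for fixed smoothness, gap and noise. Here $\mathcal S=1/(N\tau\epsilon^{3/2})$. Server methods are simulated with $O(D)$ rounds per synchronization. The last row assumes $\log(N\tau)\le c/\epsilon$.

| Result | Data | Methods | Rounds |
|---|---|---|---|
| Lower bound [12, 13] (paths, rings) | non-iid | zero-respecting | $\Omega(D/\epsilon)$ |
| Mini-batch SPIDER [7] | iid | symmetric | $O(D/\epsilon+\mathcal S)$ |
| Selection [9, 10] | iid | not symmetric | $O(D+\sqrt{D/\tau}/\epsilon+\mathcal S)$ |
| **Theorem 1** | iid | symmetric | $O\big(D+\frac{D}{\epsilon\log(2D\tau)}+\mathcal S\big)$ |
| **Theorem 2** | iid | symmetric | $\Omega\big(\frac{D}{\epsilon\log(N\tau/\epsilon)}\big)$ |

## 2 Related Work

Decentralized SGD and its local-update versions are analyzed in [2, 3]. Recursive variance reduction [6, 7] was brought to distributed problems in [1, 4, 5, 8]. Topology dependence finer than the spectral gap is studied in [16, 17]. These works analyze particular algorithms.

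The known polynomial savings for iid non-convex problems single out a node. BVR-L-SGD [9] and CE-LSGD [10] continue from one worker's trajectory, and Fragile SGD [11] uses a pivot worker. The lower bounds of [10, 11, 15] allow such methods, so they cannot measure the cost of symmetry. To our knowledge, Theorem 2 is the first lower bound that does. Agreement between independent runs is studied, for convex problems, under the name reproducibility [18].

We borrow several tools. The fact that identical views force identical behavior goes back to Angluin's work on anonymous networks [19]. Our losses use Lasry–Lions-type smoothing [20] and a soft projection as in Carmon et al. [21]. The extension to Lipschitz methods is in the spirit of overlap concentration [22]. AVG-MVR has the two-level structure of [9, 10] and the estimator of [6], with averaging in place of selection.

## 3 Preliminaries

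### 3.1 Notations

We write $[N]=\{1,\dots,N\}$. All methods start at $0$, and $K:=LF_0/\epsilon$. Unless stated otherwise, $C$ denotes a universal constant that may change from line to line.

### 3.2 Assumptions

**Assumption 1 (Initial gap).** $F(0)-\inf F\le F_0$.

**Assumption 2 (Mean-squared smoothness).** $\mathbb E\|\nabla f(x;\xi)-\nabla f(y;\xi)\|^2\le L^2\|x-y\|^2$ for all $x,y$.

**Assumption 3 (Noise).** The stochastic gradient $\nabla f(x;\xi)$ has mean $\nabla F(x)$ and variance at most $\sigma^2$.

**Assumption 4 (IID data).** $\mathcal D_1=\dots=\mathcal D_N$. In particular, the heterogeneity parameter $\varsigma$ of [1] is zero.

**Assumption 5 (Network).** The graph $\mathcal G$ is connected and undirected, with $N\ge2$ nodes and diameter $D$. A group $\Gamma$ of its automorphisms acts transitively on the nodes.

Rings, tori, hypercubes and complete graphs satisfy Assumption 5. The complete graph also models a parameter server.

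### 3.3 Symmetric methods

Each node holds a list of $\tau R$ independent samples, which it may reuse. In each of $R$ rounds it makes $\tau$ sequential gradient calls and then sends arbitrary messages to its neighbors.

The $l$-th call of node $i$ in round $r$ is written $a=(i,r,l)$. It uses a point $x_a$ and a sample $\xi_a$ from the list of node $i$, and returns $g_a=\nabla f(x_a;\xi_a)$. We write $a'\prec a$ if $a'$ is an earlier call of the same node, or if $a'=(i',r',l')$ with $i'\ne i$ and $r'+\operatorname{dist}(i,i')\le r$. This relation is transitive.

**Definition 1.** A method is *symmetric* if it has the following three properties.

1. Each $x_a$ is a linear combination of $\{g_{a'}:a'\prec a\}$. The coefficients and the list position of $\xi_a$ are arbitrary functions of the inner products of these gradients and of a shared random seed with finitely many values. Each node's final model $x^{(i)}$ is formed in the same way, and may use all calls.
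2. For every seed, these rules are unchanged when the nodes are renamed by any $\pi\in\Gamma$.
3. The output is $\bar x=\frac1N\sum_ix^{(i)}$.

With a $\Gamma$-invariant mixing matrix, such as the Metropolis matrix, this class contains decentralized and local SGD, gradient tracking, GT-HSGD [4], STEM [5] and DSE-SGD [1]. It allows accelerated gossip, inner and outer momentum, normalization and norm-based step sizes. Remark 2 covers DSE-MVR, and Corollary 3 removes the span condition for Lipschitz rules.

## 4 Algorithm and Convergence Results

### 4.1 Algorithm description

Local trajectories separate at most exponentially fast. A batch size exponential in the number $H$ of local steps therefore keeps them close enough to be averaged. Below, $\hat\nabla_i$ is a mini-batch gradient at node $i$. Each update draws a fresh batch and uses it at both of its points. Each exact average takes $D$ rounds of flooding.

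**Algorithm 1 (AVG-MVR).** The inputs are integers $H,T,b\ge1$. Put $\gamma=1/(4L)$ and $\alpha=\max\{2H/(Nb),1/T\}$.

1. Set $x_0=0$ and $v_0=\frac1N\sum_i\hat\nabla_i(x_0)$, with batch size $THb$.
2. For $t=0,\dots,T-1$:
   - Each node sets $z^{(i)}_{t,0}=x_t$. For $l=0,\dots,H-1$, with batch size $b$, it computes
   $$z^{(i)}_{t,l+1}=z^{(i)}_{t,l}-\gamma\big(v_t+\hat\nabla_i(z^{(i)}_{t,l})-\hat\nabla_i(x_t)\big).$$
   - Set $x_{t+1}=\frac1N\sum_iz^{(i)}_{t,H}$.
   - With batch size $Hb$, set $v_{t+1}=\frac1N\sum_i\big[\hat\nabla_i(x_{t+1})+(1-\alpha)(v_t-\hat\nabla_i(x_t))\big]$.
3. Output $\bar x=\frac1N\sum_iz^{(i)}_{t,l}$ for a shared uniformly random pair $t<T$, $l<H$.

### 4.2 Convergence results for AVG-MVR

**Theorem 1.** Under Assumptions 1–5, if $b\ge4^{H+3}$, then
$$\mathbb E\|\nabla F(\bar x)\|^2\le\frac{32LF_0}{HT}+\frac{24\sigma^2}{N^2b^2}+\frac{12\sigma^2}{NbHT}.$$
For $K\ge1$ and suitable parameters, AVG-MVR is a symmetric method that reaches $\mathbb E\|\nabla F(\bar x)\|^2\le\epsilon$ within
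$$O\Big(D+\frac{DK}{\log(2D\tau)}+\frac{K\sigma}{N\tau\sqrt\epsilon}+\frac{\sigma^2}{N\tau\epsilon}\Big)\quad\text{rounds.}$$

The proof is in Appendix B.

### 4.3 Lower bounds for symmetric methods

**Theorem 2.** There is a universal constant $C_\star$ with the following property. Let Assumption 5 hold, let $L,F_0,\sigma,\epsilon>0$, and put
$$\Lambda=\log\big(N\tau(2+K)(1+\epsilon/\sigma^2)\big).$$
Suppose that $K\ge C_\star\Lambda$. For every symmetric method with
$$R\le\frac{DK}{C_\star\Lambda}$$
rounds, there is a finite-dimensional problem satisfying Assumptions 1–4 on which $\mathbb E\|\nabla F(\bar x)\|^2\ge2\epsilon$. In this problem every sample loss is $L$-smooth, and the gradient noise is always at most $\sigma$ in norm.

Section 5 outlines the proof and Appendix C gives the details. The following corollaries are proved in Appendix D.

**Corollary 1 (Optimal rate).** Fix $L,F_0,\sigma>0$ and let constants depend on them. Suppose that $\epsilon$ is small, that $\log(N\tau)\le c/\epsilon$ for a small constant $c$, and that $N\le(2D\tau)^2$. Consider symmetric methods that evaluate each sample only on one batch of simultaneously chosen points. Under Assumptions 1–5, their optimal worst-case number of rounds is
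$$\Theta\Big(\frac{D}{\epsilon\log(2D\tau)}+\frac1{N\tau\epsilon^{3/2}}\Big).$$

The condition $N\le(2D\tau)^2$ holds on every ring, on every square torus, and on every graph with $\tau\ge N$.

**Corollary 2 (Averaging versus selection).** Fix $\mathcal G,L,F_0$ and $\sigma>0$, and let $\epsilon\to0$. Consider problems that satisfy Assumptions 1–5, have $L$-smooth sample losses, and attain their minimum. Symmetric methods with $\operatorname{poly}(1/\epsilon)$ calls need $\Omega(\epsilon^{-1}/\log\epsilon^{-1})$ rounds. AVG-MVR attains this with $O(\epsilon^{-3/2})$ calls. The selection method of [9] uses $O(\epsilon^{-1/2})$ rounds and $O(\epsilon^{-3/2})$ calls.

**Corollary 3 (Lipschitz methods).** Replace property 1 of Definition 1 as follows. The list positions are fixed in advance. In each dimension $d$, queries and final models are functions of the available gradients that vanish at zero and have a Lipschitz constant independent of $d$. Then Theorem 2 holds for large $d$, with the conclusion $\mathbb E\|\nabla F(\bar x)\|^2>\epsilon$.

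**Remark 1.** On the ring with Metropolis weights, the spectral gap is $1-\lambda\asymp D^{-2}$. Theorem 2 then gives $\tilde\Omega(K/\sqrt{1-\lambda})$ rounds with iid data. Up to a factor 4 in $\epsilon$, it also applies if one asks for stationary local models with consensus error $\frac1N\sum_i\mathbb E\|x^{(i)}-\bar x\|^2\le\epsilon/L^2$.

**Remark 2.** The core of the proof, Lemma 5.5, is deterministic. It needs only lists of equal length at most $\tau R$ with distinct entries, and its conclusion transfers to every average of the sample losses. This has two consequences.

- Lists of length one give Theorem 2 for exact local gradients and any heterogeneity $\varsigma>0$, with $\varsigma$ in place of $\sigma$.
- Longer lists cover DSE-MVR, if a full local gradient counts as one call per stored sample. Suppose each node makes $q$ private mini-batch draws from $Nq^2$ stored samples. With probability at least $1/2$ no node draws a sample twice, and after reordering the lists the run is that of a symmetric method. Here the local empirical losses satisfy $\varsigma\le\sigma$ instead of $\varsigma=0$.

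## 5 Outline of the Lower-Bound Analysis

The hard objective descends along a surface whose lateral distances grow exponentially with depth. On the way down, a trajectory chooses $m$ *labels*, one after another. Each sample suggests a slightly different center for each label.

The samples are related by hyperbolic isometries, so no subset of them reveals a preferred center. A label can then be fixed accurately only near the affine hull of the centers of the samples used on that branch. A symmetric output needs labels that weight all nodes equally. Each label therefore requires news from every node, which takes $D$ rounds. A new label appears after every $O(\Lambda)$ units of depth.

### 5.1 The hard losses

Let $M,m\ge1$ be integers and let $\eta\in(0,1)$. Put
$$n=N\tau R,\qquad k=10\log M,\qquad J=(m+1)k,\qquad B=\sqrt{J+1},\qquad\nu=M^{-5}.$$
We assume throughout that, for a large universal constant $C_2$,
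$$M\ge(C_2nJ/\eta)^4.\tag{2}$$

**The reference surface.** We work in $\mathcal H=L^2([-1,J]\times(\mathbb R^M)^m)$, with variables $(s,z_1,\dots,z_m)$. We call $s$ the *level*. A *position* $p=(h,t)$ consists of labels $h_1,\dots,h_m$ in the closed unit ball of $\mathbb R^M$ and a depth $t\in[0,J]$.

Let $\psi_{w,h}(z)\propto\exp(-\|z-h\|^2/2w^2)$ have unit norm in $L^2(\mathbb R^M)$. Let $\chi(r)=3r^2-2r^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Define
$$\iota(h,t)(s,z)=\chi(t-s)\prod_{j=1}^m\psi_{w_j(s),h_j}(z_j),\qquad w_j(s)=e^{jk-s}.\tag{3}$$

**The sample surfaces.** Equip $\mathbb R^{1+M}$ with the form $[(x_0,x),(y_0,y)]=\langle x,y\rangle-x_0y_0$. A *Lorentz map* $A$ is a linear map that preserves this form. It acts on $z\in\mathbb R^M$ by applying $A$ to $(1,z)$ and dividing by the new zeroth coordinate. This action is defined off a hyperplane and is a bijection of the closed unit ball. The formula
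$$V_A\psi=(\psi\circ A^{-1})\,|\operatorname{Jac}A^{-1}|^{1/2}$$
defines a unitary representation on $L^2(\mathbb R^M)$.

The samples are $\xi\in[M]$. Let $e_\xi$ be the standard basis vectors, and let $A_\xi$ be the Lorentz boost
$$A_\xi z=\frac{(z_\xi+\nu)e_\xi+\sqrt{1-\nu^2}\,(z-z_\xi e_\xi)}{1+\nu z_\xi}.$$
It sends $0$ to $\nu e_\xi$. Let $\tilde\psi_{w,h}$ equal $\psi_{w,h}$ on $\{\|z-h\|\le Mw\}$ and vanish elsewhere. Put
$$\psi^\xi_{w,h}=\begin{cases}V_{A_\xi}\tilde\psi_{w,A_\xi^{-1}h},&w\le M,\\ \psi_{w,0},&w>M.\end{cases}$$
Define $\iota_\xi$ by (3) with $\psi^\xi$ in place of $\psi$. Thus $\iota_\xi$ does not depend on $h_j$ at levels below
$$s_j:=jk-\log M.$$

**The losses.** For a small universal constant $c_\ast>0$, define
$$\phi_\xi(y)=\max_{p=(h,t)}\Big\{\langle y,\iota_\xi(p)\rangle-\big(\tfrac12-c_\ast\big)t\Big\},\qquad
f_\xi(x)=\frac{\|x\|^2}4-\min_y\Big\{\phi_\xi(y)+\frac12\|\Pi(x)-y\|^2\Big\}.\tag{4}$$
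Here $\Pi(x)=\varphi(\|x\|)x/\|x\|$, where $\varphi(0)=0$ and $\varphi'(r)=\min\{1,(6B-r)_+/(2B)\}$. The *reference loss* $f$ is defined in the same way from $\iota$.

For a call $a$, let $y_a$ be the minimizing $y$ in (4), and put $u_a=\Pi(x_a)-y_a$. A position is *active* for $a$ if it attains $\phi_{\xi_a}(y_a)$. Finally, write
$$|z|_{<j}=\max_{l<j}\|z_l\|,\qquad|z|_{<1}=0,\qquad\delta=6M^{-8}.$$

### 5.2 Key lemmas

**Lemma 5.1 (Regularity).** For a universal constant $C_1\ge1$, each $f_\xi$ is $C_1$-smooth and satisfies $f_\xi(0)-\inf f_\xi\le J+1$. Moreover, $\|\nabla f_\xi-\nabla f\|\le\eta$ everywhere.

**Lemma 5.2 (Stationary points).** Let $c_1=c_\ast/4$. If $\|\nabla f(x)\|\le c_1/2$, then $\|x-2\iota(h,J)\|\le c_1$ for some $h$.

In the next three lemmas, a symmetric method runs on the losses $f_\xi$ with a fixed seed, and all list entries in the network are distinct. Each $\pi\in\Gamma$ then permutes $[M]$. It maps the list of node $i$ to the list of node $\pi i$, in order, and fixes the other indices. Let $U_\pi$ be the unitary map of $\mathcal H$ induced by this permutation of the coordinates of every $z_j$.

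**Lemma 5.3 (Invariant output).** $U_\pi\bar x=\bar x$ for all $\pi\in\Gamma$.

**Lemma 5.4 (Few active labels).** Let $j\le m+1$. A call has at most $CJ$ active positions of depth at least $s_j$ whose labels are pairwise more than $2\delta$ apart in $|\cdot|_{<j}$.

**Lemma 5.5 (One diameter per label).** If $R\le mD$, then $\|\nabla f(\bar x)\|>c_1/2$.

## 6 Conclusion

For symmetric methods on vertex-transitive networks, iid data save only a logarithmic factor in worst-case communication. Better tracking or variance reduction cannot change this. A polynomial saving requires leaving the class, for instance by selecting a model.

The lower bound has two limits. Its dimension may be exponential in the number of calls. It also concerns a common output model: on our instance each node can find a stationary point alone, and the cost lies in finding the same one. We do not settle whether symmetric training followed by one final selection can achieve linear speedup in few rounds.

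# Appendix

## A Preliminary Facts

**Fact 1** [23]. Let $\phi$ be convex and $B$-Lipschitz on a Hilbert space. Then $\phi(y)+\frac12\|x-y\|^2$ has a unique minimizer $y$. The minimum value is differentiable in $x$, with gradient $u=x-y\in\partial\phi(y)$. This gradient is 1-Lipschitz, and $\|u\|\le B$.

**Fact 2** [24]. Let $\phi(y)=\max_p\{\langle y,\iota(p)\rangle-\kappa(p)\}$ over a compact set, with $\iota$ norm-continuous and $\kappa$ continuous. Every $u\in\partial\phi(y)$ equals $\mathbb E\,\iota(Q)$ for a random maximizer $Q$.

**Fact 3** [14, Theorem 3 and Section 5]. Under Assumptions 1–3, let $\epsilon/(LF_0)$ be small. A randomized algorithm that evaluates each sample on one batch of points needs $\Omega(LF_0\sigma\epsilon^{-3/2})$ samples in the worst case to reach $\mathbb E\|\nabla F\|\le\sqrt\epsilon$.

**Fact 4** [25]. Fix $d_1$, and let $U$ be a uniformly random $d\times d_1$ matrix with orthonormal columns. A real function of $U$ that is 1-Lipschitz in Frobenius norm has variance $O(1/d)$.

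## B Convergence Proof of Algorithm 1

### B.1 One epoch

Condition on $x=x_t$ and $e=v_t-\nabla F(x_t)$. Define a reference path by $z_0=x$ and $z_{l+1}=z_l-\gamma(\nabla F(z_l)+e)$. Put
$$G=\sum_{l<H}\|\nabla F(z_l)\|^2,\qquad S=\sum_{l<H}\|\nabla F(z_l)+e\|^2.$$
Then $\|z_l-x\|\le\gamma\sqrt{HS}$.

Let $d_l^2=\mathbb E\|z^{(i)}_{t,l}-z_l\|^2$. Assumption 2 gives
$$d_{l+1}\le(1+\gamma L)d_l+\frac{\gamma L}{\sqrt b}\big(d_l+\gamma\sqrt{HS}\big)\le\frac32d_l+\frac\gamma4\sqrt{HS/b}.$$
Since $b\ge4^{H+3}$ and $H^2(9/16)^H\le2$, we obtain $d_l^2\le\gamma^2S/(128H)$ for $l\le H$. By convexity, the node average $\bar z_l$ satisfies the same bound. Hence
$$\sum_{l<H}\mathbb E\|\nabla F(\bar z_l)\|^2\le2G+S,\qquad\mathbb E\|x_{t+1}-x\|^2\le3\gamma^2HS.\tag{5}$$

Smoothness along the reference path gives
$$F(z_H)\le F(x)-\frac\gamma2G-\frac{3\gamma}8S+\frac{\gamma H}2\|e\|^2.$$
Also $\|\nabla F(z_H)\|\le\sqrt G+\sqrt S/4$ and $d_H\le\gamma\sqrt S/11$. Therefore
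$$\mathbb EF(x_{t+1})\le F(z_H)+\|\nabla F(z_H)\|d_H+\frac L2d_H^2\le F(x)-\frac\gamma4(G+S)+\frac{\gamma H}2\|e\|^2.\tag{6}$$

### B.2 The proof of Theorem 1

Let $\beta=NHb$, and let $G_t,S_t,E_t$ be the expectations of $G,S,\|e\|^2$ in epoch $t$. The next error equals $(1-\alpha)e$ plus two conditionally centered terms. By Assumptions 2–3 and (5),
$$E_{t+1}\le(1-\alpha)E_t+\frac{2\alpha^2\sigma^2}\beta+\frac{3H}{8\beta}S_t.$$
We have $E_0\le\sigma^2/(\beta T)\le\alpha^2\sigma^2T/\beta$ and $\alpha\ge2H^2/\beta$. Summing gives
$$\sum_{t<T}E_t\le\frac{3\alpha\sigma^2T}\beta+\frac3{16H}\sum_{t<T}S_t.$$
Inserting this into the sum of (6) yields
$$\frac\gamma8\sum_{t<T}(2G_t+S_t)\le F_0+\frac{3\gamma H\alpha\sigma^2T}{2\beta}.$$
By (5), $\mathbb E\|\nabla F(\bar x)\|^2\le8F_0/(\gamma HT)+12\alpha\sigma^2/\beta$. This gives the first claim.

For the second claim, take
$$H=\min\big\{\lceil\tfrac14\log_2(2D\tau)\rceil,\lceil K\rceil\big\},\qquad T=\Big\lceil\frac{96K}H\Big\rceil,\qquad b=\Big\lceil\max\Big\{4^{H+3},\frac{9\sigma}{N\sqrt\epsilon},\frac{\sigma^2}{N\epsilon K}\Big\}\Big\rceil.$$
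The error is then at most $\epsilon$. The method uses $O(TD+THb/\tau)$ rounds. The claim follows from $TH=O(K)$ and $H4^H=O(D\tau)$. ∎

## C Proof of the Lower Bound

A dot denotes the derivative in depth. The maps $\iota$ and $\iota_\xi$ are norm-continuous, by continuity of translations in $L^2$ and dominated convergence. Their norms are at most $B$, and their depth derivatives have norm at most $2$. Facts 1 and 2 therefore apply.

### C.1 Preliminary lemmas

**Lemma C.1.** The sample surfaces have the following properties.

(a) If a Lorentz map $A$ fixes $(1,\nu e_\xi)$ and $w\le M$, then $V_A\psi^\xi_{w,h}=\psi^\xi_{w,Ah}$.

(b) For $j\le m+1$, at levels $s\ge s_j-1$ the function $\iota_\xi(h,t)$ vanishes unless $|z-h|_{<j}\le\delta$.

(c) $\|\iota_\xi(p)-\iota(p)\|\le\eta^2/(12B)$ for all $p$.

*Proof.* (a) The map $O=A_\xi^{-1}AA_\xi$ fixes $(1,0)$, so it is an orthogonal map of $\mathbb R^M$. Hence $V_O\tilde\psi_{w,h'}=\tilde\psi_{w,Oh'}$. Now use $V_AV_{A_\xi}=V_{A_\xi}V_O$.

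(b) On the ball $\|z\|\le4M^2$, the derivatives of $A_\xi^{\pm1}$ are within $CM^{-3}$ of the identity. So for $w\le M$, the function $\psi^\xi_{w,h}$ is supported in $\{\|z-h\|\le2Mw\}$. If $l<j$ and $s\ge s_j-1$, then $w_l(s)\le3M^{-9}$, which gives (b).

(c) Let $w\le M$. On the support just described, replacing $\|z-h\|$ by $\|A_\xi^{-1}z-A_\xi^{-1}h\|$ changes the Gaussian exponent by $O(1/M)$. The Jacobian is $1+O(M^{-2})$. Thus $\psi^\xi_{w,h}=(1+O(1/M))\psi_{w,h}$ on the support of $\psi^\xi_{w,h}$.

Markov's inequality gives $\|\psi^\xi_{w,h}\|^2\in[1-\frac1{2M},1]$. Together these imply $\|\psi^\xi_{w,h}-\psi_{w,h}\|\le C/\sqrt M$. The same bound holds for $w>M$, because
$$\langle\psi_{w,h},\psi_{w,h'}\rangle=\exp(-\|h-h'\|^2/4w^2).\tag{7}$$
Replacing the $m$ factors one at a time gives $\|\iota_\xi-\iota\|\le CBm/\sqrt M$. Now apply (2). ∎

For positions $p=(h,t)$ and $q=(h',t')$ with $t'\le t$, put
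$$\Delta=t-t',\qquad\theta^2=\sum_j\frac{\|h_j-h_j'\|^2}{4w_j(t)^2},\qquad\rho=\rho(p,q)=\Delta+\theta.$$

**Lemma C.2.** There is a universal constant $c_0>0$ such that

(a) $\langle\iota(p)-\iota(q),\dot\iota(p)\rangle\ge c_0\min\{1,\rho^2\}$;

(b) $c_0\min\{1,\rho\}\le\|\iota(p)-\iota(q)\|\le C\rho$;

(c) $\big\|\iota(\frac{p+q}2)-\frac12(\iota(p)+\iota(q))\big\|\le C\rho^2$.

*Proof.* Let $\Psi_s(h)$ be the product in (3), and put $r=t-s$. By (7), $\langle\Psi_s(h),\Psi_s(h')\rangle=\kappa(r):=\exp(-\theta^2e^{-2r})$.

The left side of (a) equals $\int_0^1\chi'(r)\big(\chi(r)-\kappa(r)\chi(r-\Delta)\big)dr$. The bracket is at least
$$\max\{\chi(r)-\chi(r-\Delta),\ (1-\kappa(r))\chi(r)\}\ge0.$$
For $r\in[\frac12,\frac34]$ we have
$$\chi'(r)\ge1,\qquad\chi(r)\ge\tfrac12,\qquad\chi(r)-\chi(r-\Delta)\ge\min\{\Delta,\tfrac14\},\qquad\kappa(r)\le e^{-\theta^2/8}.$$
This proves (a). For the same $r$, the level-$s$ slice of $\iota(p)-\iota(q)$ has norm at least $\chi(r)-\chi(r-\Delta)$ and at least $\chi(r)\sqrt{1-\kappa(r)^2}$. This proves the lower bound in (b).

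Now parametrize the segment from $p$ to $q$ by $[0,1]$. Differentiating (7) shows that the first and second derivatives of $\Psi_s$ along it have norms $\sqrt2\,\theta e^{-r}$ and $\sqrt{12}\,\theta^2e^{-2r}$. Only levels with $r\ge0$ contribute. The functions $\chi'$ and $\chi''$ are bounded and supported on a unit interval. Hence the first two derivatives of $\iota$ along the segment have norms at most $C\rho$ and $C\rho^2$. This gives the upper bound in (b), and (c). ∎

### C.2 Regularity and stationary points

**Proof of Lemma 5.1.** The map $\Pi$ is the identity on $\{\|x\|\le4B\}$, and $\|\Pi(x)\|\le5B$ everywhere. Its derivative $\Pi'(x)$ has norm at most $1$ and is $(C/B)$-Lipschitz. By Fact 1,
$$\nabla f_\xi(x)=\tfrac12x-\Pi'(x)u\in\operatorname{span}\{x,u\},\qquad u=\Pi(x)-y,\qquad\|u\|\le B.\tag{8}$$
Smoothness follows. The minimum in (4) is $B$-Lipschitz in $x$, so
$$f_\xi(x)-f_\xi(0)\ge\|x\|^2/4-B\|x\|\ge-B^2.$$

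Let $y$ and $y'$ be the minimizers in (4) for $f_\xi$ and for $f$. Both have norm at most $6B$. On that ball the two objectives differ by at most $\eta^2/2$, by Lemma C.1(c). Adding their strong-convexity inequalities gives $\|y-y'\|^2\le\eta^2$. Now apply (8). ∎

**Proof of Lemma 5.2.** The constants $C$ below do not depend on $c_\ast$, which we take small. In particular $c_1<c_0$.

If $\|x\|>4B$, then $\|\nabla f(x)\|\ge B\ge1$ by (8). So $\Pi(x)=x=y+u$ and $\nabla f(x)=(y-u)/2$. Thus $\|y-u\|\le c_1$.

By Fact 2, $u=\mathbb E\,\iota(Q)$ for a random active position $Q$. Since $\|\iota(h,t)\|^2-t$ is constant, the active positions are exactly the minimizers of
$$\mathcal E(h,t)=\tfrac12\|y-\iota(h,t)\|^2-c_\ast t.$$
Let $p=(h,t)$ be an active position of largest depth.

*Step 1: most of the weight is near $p$.* If $t>0$, then the depth derivative of $\mathcal E$ at $p$ is nonpositive. Hence
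$$\mathbb E\langle\iota(p)-\iota(Q),\dot\iota(p)\rangle\le c_\ast+2c_1\le2c_\ast.$$
Lemma C.2(a) gives $\mathbb E\min\{1,\rho(p,Q)^2\}\le Cc_\ast$. If $t=0$, the same bound holds because $\rho(p,Q)\le2M^{-10}$.

*Step 2: all active positions are near $p$.* Let $\omega=\|y-\iota(p)\|$. Every active $q$ has $\mathcal E(q)=\mathcal E(p)$ and depth at most $t$. Hence $\|y-\iota(q)\|\le\omega$, and so $\|\iota(p)-\iota(q)\|\le2\omega$. Splitting according to whether $\rho(p,Q)\le1$ gives
$$\omega\le c_1+\mathbb E\|\iota(p)-\iota(Q)\|\le c_1+C\sqrt{c_\ast}+Cc_\ast\omega.$$
Thus $\omega\le C\sqrt{c_\ast}$.

*Step 3: the active position is unique.* Let $q$ be active and let $d=\|\iota(p)-\iota(q)\|$. Then $d\le2\omega<c_0$. Lemma C.2(b) gives $\rho\le d/c_0$, so the midpoint error in Lemma C.2(c) is at most $Cd^2$. By the parallelogram law,
$$\mathcal E\big(\tfrac{p+q}2\big)\le\tfrac12\big(\mathcal E(p)+\mathcal E(q)\big)-\tfrac18d^2+C\omega d^2.$$
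For small $c_\ast$, minimality forces $d=0$. Hence $u=\iota(p)$.

The depth derivative of $\mathcal E$ at $p$ is now at most $2c_1-c_\ast<0$, so $t=J$. Finally, $\|x-2\iota(p)\|=\|y-u\|\le c_1$. ∎

### C.3 Symmetry and communication

**Proof of Lemma 5.3.** The construction gives
$$U_\pi\iota_\xi(h,t)=\iota_{\pi\xi}(\pi h,t),\qquad U_\pi\iota(h,t)=\iota(\pi h,t).$$
Hence $f_{\pi\xi}(U_\pi x)=f_\xi(x)$.

For $a=(i,r,l)$, write $\pi a=(\pi i,r,l)$. We show $g_{\pi a}=U_\pi g_a$ by induction on $(r,l)$. By the induction hypothesis, the calls $a$ and $\pi a$ see the same inner products after renaming. They therefore choose the same coefficients and the same list position. So $x_{\pi a}=U_\pi x_a$ and $\xi_{\pi a}=\pi\xi_a$, which completes the step. Likewise $x^{(\pi i)}=U_\pi x^{(i)}$. Averaging over $i$ proves the lemma. ∎

**Proof of Lemma 5.4.** At an active position $p$ of positive depth, optimality in $t$ gives
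$$\langle y_a,\dot\iota_{\xi_a}(p)\rangle\ge\tfrac12-c_\ast\ge\tfrac14.$$
So the restriction of $y_a$ to the support of $\dot\iota_{\xi_a}(p)$ has norm at least $1/8$. For the positions in the lemma, these supports lie at levels $s\ge s_j-1$. They are disjoint by Lemma C.1(b). Since $\|y_a\|\le6B$, there are at most $(48B)^2$ of them. ∎

**Proof of Lemma 5.5.** Suppose that $\|\nabla f(\bar x)\|\le c_1/2$. We show that $R>mD$.

By (8) and induction, $x_a\in\operatorname{span}\{u_{a'}:a'\prec a\}$. In particular, $\bar x$ and every $y_a$ lie in the span $\mathcal V$ of all the $u_a$.

*Step 1: an invariant target.* By Lemma 5.2, $\|\bar x-2\iota(h^\ast,J)\|\le c_1$ for some $h^\ast$. Lemma 5.3 then gives
$$\|\iota(\pi h^\ast,J)-\iota(h^\ast,J)\|\le c_1<c_0\qquad(\pi\in\Gamma).$$
By Lemma C.2(b), $\|\pi h_j^\ast-h_j^\ast\|\le2w_j(J)\le2M^{-10}$ for all $j$. Let $\bar h$ be the average of $\pi h^\ast$ over $\Gamma$. It is $\Gamma$-invariant, and $|h^\ast-\bar h|_{<m+1}\le2M^{-10}$.

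*Step 2: an empty shell.* Consider the numbers $|h-\bar h|_{<j}$, where $j\le m+1$ and $(h,t)$ is active for some call with $t\ge s_j$. By Lemma 5.4 they lie in at most $CJ^2n$ intervals of length $4\delta$. By (2), some radius $r_\ast\in[3\delta,M^{-7}]$ is more than $3\delta$ away from all of them. Define
$$\Omega_j=\{s\ge s_j,\ |z-\bar h|_{<j}<r_\ast\},\qquad\Sigma_j=\big\{s\ge s_j,\ \big||z-\bar h|_{<j}-r_\ast\big|\le\delta\big\}.$$
By Fact 2 and Lemma C.1(b), every vector in $\mathcal V$ vanishes on the shell $\Sigma_j$.

Say that a call *enters stage $j$* if it has an active position $(h,t)$ with $t\ge s_j$ and $|h-\bar h|_{<j}<r_\ast$. A call that enters stage $j+1$ also enters stage $j$. If a call $a$ does not enter stage $j$, then $u_a$ vanishes on $\Omega_j$.

Some call enters stage $m+1$. Indeed, the part of $\iota(h^\ast,J)$ at levels $s\ge s_{m+1}$ has norm at least $1$. The corresponding part of $\iota_\xi(h^\ast,J)$ is supported in $\Omega_{m+1}$. By Lemma C.1(c), the restriction of $\iota(h^\ast,J)$ to $\Omega_{m+1}$ has norm at least $1/2$. So $\bar x$ cannot vanish on $\Omega_{m+1}$.

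It now suffices to prove the following.

> **Claim.** Let $j\le m$, and let the call $a$ enter stage $j+1$. Then every node has a call $a'\preceq a$ that enters stage $j$.

To see this, let $R_j$ be the first round in which some call enters stage $j$. By transitivity, every node has another node at distance $D$. The claim gives $R_{j+1}\ge R_j+D$, and so $R\ge R_{m+1}>mD$.

Suppose the claim fails for a node $i'$. Let $A$ be any Lorentz map that fixes $(1,\nu e_\xi)$ for every sample $\xi$ held by a node other than $i'$.

*Step 3: the past of $a$ is invariant under a local copy of $A$.* The set $\Omega_j$ does not constrain $z_j$. So we can define a unitary map $Q_A$ of $\mathcal H$ that applies $V_A$ in the variable $z_j$ on $\Omega_j$, and is the identity off $\Omega_j$.

For $p=(h,t)$ with $|h-\bar h|_{<j}<r_\ast$, let $p^A$ be $p$ with $h_j$ replaced by $Ah_j$. For all other $p$, let $p^A=p$. The map $p\mapsto p^A$ is a bijection that preserves depth.

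Let $\xi$ be held by a node other than $i'$. Then $Q_A\iota_\xi(p)-\iota_\xi(p^A)$ is supported in $\Sigma_j$, for the following reasons.

- At levels below $s_j$, the map $Q_A$ is the identity and $\iota_\xi$ does not depend on $h_j$.
- At the other levels, and outside $\Sigma_j$, Lemma C.1(b) puts the support on the same side of the radius $r_\ast$ as $h$. If $h$ is inside, the two functions agree by Lemma C.1(a). If $h$ is outside, neither function is changed.

For $y\in\mathcal V$, the vector $Q_Ay$ vanishes on $\Sigma_j$. Therefore
$$\langle Q_Ay,\iota_\xi(p^A)\rangle=\langle y,\iota_\xi(p)\rangle\quad\text{for all }p,\qquad\text{and hence}\qquad\phi_\xi(Q_Ay)=\phi_\xi(y).\tag{9}$$

We now show by induction that $Q_Au_{a'}=u_{a'}$ for all $a'\preceq a$. If $a'$ does not enter stage $j$, then $u_{a'}$ vanishes on $\Omega_j$ and is fixed. Otherwise $a'$ is not a call of node $i'$, so (9) applies to its sample. By the induction hypothesis, $Q_A$ fixes $x_{a'}$, and hence $\Pi(x_{a'})$. By (9), the vectors $Q_Ay_{a'}$ and $y_{a'}$ have the same objective value in (4). The minimizer is unique, so $Q_A$ fixes $y_{a'}$ and $u_{a'}$.

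The call $a$ itself enters stage $j$, so $Q_Ay_a=y_a$. By (9), its active set is closed under $p\mapsto p^A$.

*Step 4: too many active labels.* Since $a$ enters stage $j+1$, it has an active position $p=(h,t)$ with $t\ge s_{j+1}$ and $|h-\bar h|_{<j+1}<r_\ast$.

Define $\zeta\in\mathbb R^M$ to be $-(N-1)$ on the samples of node $i'$, to be $1$ on the samples of the other nodes, and to be $0$ on unused indices. Then $2\le\|\zeta\|^2\le n^2$. Since $\bar h_j$ is $\Gamma$-invariant, its coordinates have the same sum over every node's list. Hence $\langle\zeta,\bar h_j\rangle=0$, and so $|\langle\zeta,h_j\rangle|\le nr_\ast\le\nu/2$.

Put
$$\ell=\frac{(\nu,\zeta)}{\sqrt{\|\zeta\|^2-\nu^2}},\qquad\vartheta=[\ell,(1,h_j)].$$
Then $[\ell,\ell]=1$ and $\nu/(2n)\le|\vartheta|\le2\nu$. Also $[\ell,(1,\nu e_\xi)]=0$ for every $\xi$ held by a node other than $i'$.

For each unused index $\mu$, choose a sign $\varepsilon_\mu$ with $\varepsilon_\mu\vartheta h_{j,\mu}\le0$. Put $o_\mu=\varepsilon_\mu\ell-(0,e_\mu)$, so that $[o_\mu,o_\mu]=2$. The reflection
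$$A^{(\mu)}X=X-[X,o_\mu]\,o_\mu$$
is a Lorentz map of the kind allowed in Step 3. Applied to $(1,h_j)$, it sets coordinate $\mu$ to $\varepsilon_\mu\vartheta$. It leaves the other unused coordinates unchanged, and it keeps the zeroth coordinate in $[\frac12,2]$.

Now let $\mu\ne\mu'$ be unused. The $\mu$-th coordinate of $A^{(\mu)}h_j$ has absolute value at least $|\vartheta|/2$. The $\mu$-th coordinate of $A^{(\mu')}h_j$ is zero or has the opposite sign. Hence
$$\|A^{(\mu)}h_j-A^{(\mu')}h_j\|\ge\frac\nu{4n}>2\delta.$$
By Step 3, the call $a$ has at least $M-n$ active positions of depth at least $s_{j+1}$ that are pairwise more than $2\delta$ apart in $|\cdot|_{<j+1}$. By (2), this contradicts Lemma 5.4. The claim follows, and with it the lemma. ∎

### C.4 The proof of Theorem 2

*Parameters.* Choose
$$\eta=\frac{c_1}{16}\min\{1,\sigma/\sqrt\epsilon\},\qquad M=\big\lceil(C_2N^2\tau K^2/\eta)^4\big\rceil.$$
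Then $k=10\log M\le C\Lambda$. Let $m$ be the largest integer with $J+1\le c_1^2K/(64C_1)$. For large $C_\star$, we have $m\ge K/(C_\star\Lambda)\ge1$, and so $R\le mD$. Condition (2) holds because $n\le N^2\tau K$ and $J\le K$.

*The instance.* Let $\xi$ be uniform on $[M]$ at every node. With $\beta=8\sqrt\epsilon/c_1$, define
$$f(x;\xi)=\frac{C_1\beta^2}L\,f_\xi\Big(\frac{Lx}{C_1\beta}\Big).$$
By Lemma 5.1, each of these losses is $L$-smooth and has initial gap at most $F_0$. The same is then true of $F$. Any two sample gradients differ by at most $2\beta\eta\le\sigma$. So Assumptions 1–4 hold.

*The bound.* With probability at least $1-n^2/(2M)\ge1/2$, all list entries are distinct. Rescaling preserves Definition 1. On this event, Lemmas 5.5 and 5.1 give
$$\|\nabla F(\bar x)\|\ge\beta(c_1/2-\eta)\ge2\sqrt\epsilon.$$
Hence $\mathbb E\|\nabla F(\bar x)\|^2\ge2\epsilon$.

*Finite dimension.* The method depends only on inner products, which is why it can be run in $\mathcal H$. It has finitely many possible runs, one for each seed and each choice of lists. Restrict the losses to the span of all vectors $g_a$ and $\nabla f(\bar x;\xi)$ arising in these runs. The runs, the final gradient norms and the assumptions are unchanged. The dimension is at most $(n+M)M^n$ times the number of seeds. ∎

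## D Proofs of the Corollaries

**Corollary 1.** The upper bound is Theorem 1. Its additive term $D$ is absorbed because $\log(N\tau)\le c/\epsilon$.

The network uses at most $N\tau R$ samples, so Fact 3 gives $R=\Omega(1/(N\tau\epsilon^{3/2}))$. If $N\tau<\epsilon^{-1/4}$, this is already $\Omega(D/\epsilon)$. Otherwise $\Lambda=O(\log(N\tau))=O(\log(2D\tau))$, and Theorem 2 gives the first term. ∎

**Corollary 2.** With polynomially many calls, $\Lambda=O(\log\epsilon^{-1})$. The instance of Theorem 2 is coercive, so it attains its minimum. This gives the lower bound. For the symmetric upper bound, apply Theorem 1 with $\tau=\lceil\epsilon^{-1/2}\log\epsilon^{-1}\rceil$.

For iid data and fixed problem constants, the method of [9] uses $O\big(1+1/(\sqrt\tau\,\epsilon)+1/(N\tau\epsilon^{3/2})\big)$ server rounds with $\tau$ calls per node and round. Take $\tau=\lceil1/\epsilon\rceil$ and simulate each server round by flooding. ∎

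**Corollary 3.** Let $d_1\ge n$ be the dimension bound from Appendix C.4. It does not depend on the method's rules. Let $\mathcal A$ be any query map or final-model map of the method on $\mathbb R^d$. For a tuple $g$ of vectors in $\mathbb R^{d_1}$, define
$$\bar{\mathcal A}(g)=\mathbb E_U\big[U^\top\mathcal A(Ug)\big],$$
with $U$ as in Fact 4.

This map commutes with every orthogonal map of $\mathbb R^{d_1}$. Hence $\bar{\mathcal A}(g)\in\operatorname{span}(g)$, and its minimum-norm coefficients depend only on the inner products of $g$. The averaged maps also commute with $\Gamma$, so they form a symmetric method. Let $f(\cdot;\xi)$ be its hard instance from Theorem 2, padded to dimension $d_1$. Let $\bar g$ denote the gradients in one of its runs. Their norms are bounded independently of $d$.

Run the original method on $x\mapsto f(U^\top x;\xi)$ with the same lists. Its gradients have the form $Ug$, and
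$$\|U^\top\mathcal A(Ug)-\bar{\mathcal A}(\bar g)\|\le\operatorname{Lip}(\mathcal A)\,\|g-\bar g\|+\|U^\top\mathcal A(U\bar g)-\bar{\mathcal A}(\bar g)\|.$$
By Fact 4, the last term has mean square $O(1/d)$. Smoothness and induction over the calls show that $U^\top\bar x$ differs from the averaged method's output by $O(1/d)$ in mean square.

For large $d$, the expected squared gradient norm, averaged over $U$, therefore exceeds $\epsilon$. So it exceeds $\epsilon$ for some fixed $U$. ∎
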